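# The Minimax Linearized Regret of Online Portfolio Selection: Exact Value and Data-Dependent Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the minimax value of the linearized regret in online portfolio selection, the quantity that fast log-barrier methods actually control. With $d$ investment alternatives and $T$ rounds, the value is exactly the largest zero of the Laguerre polynomial $L_d^{(T-d)}$ minus $T$. It is attained with $O(d\log^2 d)$ arithmetic operations per round. The value does not change when portfolios are replaced by quantum states. For easy data and long horizons, the value is $\Theta(\sqrt{dV\log T}+d\log T)$ under gradual variation $V$ and $\Theta(\sqrt{dL\kappa}+d\log T)$ under best cumulative loss $L$, where $\kappa$ grows like $\log\log T$. The proofs use a game whose value is the largest zero of a mixed characteristic polynomial, a weighted self-bounding property of the logarithmic loss, and following the regularized leader (FTRL) with a log-log barrier.

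## 1 Introduction

In online portfolio selection (OPS), Investor repeatedly chooses a portfolio $x_t$, observes price relatives $a_t$, and pays $f_t(x_t)=-\log\langle a_t,x_t\rangle$. The optimal regret is $O(d\log T)$ [9, 15]. Published algorithms with per-round time almost linear in $d$ have worst-case regret $\tilde O(\sqrt{dT})$ [14, 16, 20]. Tsai, Lin, and Li [21] showed that algorithms of this speed can also adapt to easy data.

Their analysis first replaces $f_t$ by its linearization at $x_t$. It therefore bounds a quantity larger than the regret, the *linearized regret*

$$
\bar R_T:=\max_{u\in\Delta}\sum_{t=1}^T\langle\nabla f_t(x_t),x_t-u\rangle=\max_{i\in[d]}\sum_{t=1}^T\frac{a_t(i)}{\langle a_t,x_t\rangle}-T. \tag{1}
$$

This quantity is of interest for three reasons.

- A portfolio $x$ is log-optimal for a distribution exactly when $\mathsf E[a(i)/\langle a,x\rangle]\le1$ for all $i$ (see, e.g., [4]). Hence $\bar R_T/T$ measures how well an online strategy meets the optimality condition itself.
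- By the AM-GM inequality, it controls the regret on every non-empty set $A$ of rounds, even one chosen in hindsight:
$$
\sum_{t\in A}\bigl(f_t(x_t)-f_t(u)\bigr)\le|A|\log\frac{T+\bar R_T}{|A|},\quad\forall u\in\Delta. \tag{2}
$$
- A small regret does not imply a small linearized regret. Universal Portfolio can have $\bar R_T=\Omega(T\log T)$ (Section 4.1).

We ask how small $\bar R_T$ can be made, in the worst case and on the easy data considered in [21], and whether the log-barrier is the right regularizer for it. Theorem 1.1 gives the answer. Define

$$
\kappa:=\log\Bigl(1+\frac{\log T}{\log(3d)}\Bigr).
$$

**Theorem 1.1.** *Let $d\ge2$. The following hold, with universal implied constants.*

1. *For every $T\ge 1$, the minimax linearized regret equals $\lambda_{d,T}-T$, where $\lambda_{d,T}$ is the largest zero of*
$$
\sum_{k=0}^{d}(-1)^k\,k!\binom dk\binom Tk z^{d-k}=(-1)^d\,d!\,L_d^{(T-d)}(z). \tag{3}
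$$
2. *If $V\ge6$ and $T\ge(d+V)^4$, then over markets of gradual variation at most $V$ it is $\Theta(\sqrt{dV\log T}+d\log T)$.*
3. *If $L\ge\log T$ and $T\ge(d+L)^4$, then over markets whose best portfolio has cumulative loss at most $L$ it is $\Theta(\sqrt{dL\kappa}+d\log T)$.*

*Each upper bound is attained with $\tilde O(d)$ per-round time.*

The three settings thus treat the logarithmic factor in log-barrier bounds differently. In the worst case it disappears: the value is exactly $\sqrt T$ for $d=2$ and is always below $2\sqrt{dT}+d$. Under gradual variation it is necessary, and an algorithm of [21] is optimal once tuned. Under small loss it becomes an iterated logarithm, which is also necessary.

The upper bounds apply to the ordinary regret as well. We obtain the regret bounds $2\sqrt{dT}$ and $O(\sqrt{dL\kappa}+d\log T)$. To our knowledge, the best earlier bounds with $\tilde O(d)$ per-round time are $O(\sqrt{dT\log d})$ [16] and $O(\sqrt{dL}\log T+d\log^2T)$ [21]. Appendix A summarizes the comparison. Our lower bounds concern only the linearized regret.

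**Technical Contributions.** Theorem 1.1 rests on three ingredients.

- Theorem 3.1 identifies the largest zero of the mixed characteristic polynomial of any positive definite matrices as the exact value of a sequential game. OPS and its quantum version are special cases.
- Lemma 5.2 strengthens the local-norm self-bounding property of [21] by unbounded logarithmic weights. These weights lead to the log-log barrier of Algorithm 3.
- Lemma E.1 turns a concave function into a strategy for Market. The logarithm and the iterated logarithm give the two data-dependent lower bounds.

**Notations.** We write $[N]=\{1,\dots,N\}$, and $v(i)$ for the $i$-th entry of $v$. The probability simplex in $\mathbb R^d$ is $\Delta$, with relative interior $\operatorname{ri}\Delta$. The all-ones vector is $e$, and the standard basis vectors are $e_i$. Entrywise product and division are $\odot$ and $\oslash$, and $g_{1:t}=g_1+\dots+g_t$. The space of $d\times d$ Hermitian matrices is $\mathbb H$, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and semidefinite order $\succeq$.

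## 2 Related Works

### 2.1 Online Portfolio Selection

Ordentlich and Cover [15] found the exact minimax ordinary regret. Its order is attained by VB-FTRL [11] and, with $O(d^5)$ operations per round, by a recent algorithm of Jouanne, Santoni, and Scullin [12]. These guarantees do not bound (1).

The barrier subgradient method [14], LB-OMD [20], and the algorithms of [21] work with linearized losses. We know of no earlier determination of the minimax value of (1). The quantum version of OPS is studied in, e.g., [20, 22].

### 2.2 Stable Polynomials

Batson, Spielman, and Srivastava [2] used Laguerre polynomials as a heuristic for their barrier method in spectral sparsification. Their upper-barrier step can be read as a strategy guaranteeing $(\sqrt d+\sqrt T)^2$ against rank-one moves in the game of Section 3 with $C_t=I$. Allen-Zhu, Liao, and Orecchia [1] related that method to FTRL.

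Marcus, Spielman, and Srivastava [13] introduced mixed characteristic polynomials. Our stability arguments follow theirs, and the lower bound in Theorem 3.1 is an adaptive form of their interlacing argument. Lemma B.2 is close to the higher-rank comparisons of Cohen [8] and Brändén [5]. We add a strategy for the opposing player, which shows that the largest zero is an exact minimax value.

### 2.3 Data-Dependent Bounds

Small-loss bounds for smooth losses are due to Srebro, Sridharan, and Tewari [18], and gradual-variation bounds to Chiang et al. [7]. Tsai, Lin, and Li [21] obtained both for OPS with arbitrary price relatives. Putta and Agrawal [17] gave further bounds, including bounds with predicted returns.

Our gradual-variation upper bound is a tuned form of the one in [21]; the matching lower bound is new. Algorithm 3 borrows two devices: adding a log-barrier for stability [6], and setting the learning rate by accumulated stability terms [10].

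## 3 Analysis of a Normalized Linear Game

This section presents Theorem 3.1, which solves a matrix game that contains linearized OPS. Fix positive definite matrices $C_1,\dots,C_T\in\mathbb H$, known to both players. In round $t$,

- first, Learner announces $\rho_t\succ0$ with $\langle C_t,\rho_t\rangle=1$;
- then, Reality announces $B_t\succeq0$ with $\langle B_t,\rho_t\rangle=1$.

At the end, Learner pays the largest eigenvalue $\lambda_{\max}(B_{1:T})$.

For a polynomial $P$ in the entries of a matrix, let $\partial_CP$ be its derivative in the direction $C$. If $P$ is real on $\mathbb H$, its gradient at $Y\in\mathbb H$ is the Hermitian matrix defined by $\partial_CP(Y)=\langle\nabla P(Y),C\rangle$. Set

$$
P_T:=\det,\qquad P_{t-1}:=(1-\partial_{C_t})P_t .
$$

Then $z\mapsto P_0(zI)$ is the mixed characteristic polynomial of $C_1,\dots,C_T$. Its zeros are real. Let $\lambda^\star$ be the largest.

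> **Algorithm 1** (Strategy for Learner). **Input:** a number $\lambda\ge\lambda^\star$.
>
> For $t=1,\dots,T$:
> 1. $Y_t\leftarrow\lambda I-B_{1:t-1}$.
> 2. Announce $\rho_t=\nabla P_t(Y_t)/\partial_{C_t}P_t(Y_t)$ and receive $B_t$.

**Theorem 3.1.** *Algorithm 1 is well defined and guarantees $\lambda_{\max}(B_{1:T})\le\lambda$. Against any Learner, Reality can force $\lambda_{\max}(B_{1:T})\ge\lambda^\star$ using rank-one matrices. Hence the value of the game is $\lambda^\star$. If every $C_t$ is diagonal, the same holds when both players are restricted to diagonal matrices.*

The proof is deferred to Appendix B. Its main step is Lemma B.3, which shows that one round of optimal play acts on the polynomial as the operator $1-\partial_{C_t}$.

## 4 Linearized Regret in Online Portfolio Selection

### 4.1 Online Portfolio Selection

In round $t$, Investor announces $x_t\in\Delta$, and then Market announces a non-zero $a_t\in\mathbb R_+^d$. Scaling $a_t$ does not affect (1), so we assume $\|a_t\|_\infty=1$, as in [21]. We call the sequence $a_1,\dots,a_T$ a *market*. We set $\bar R_T=\infty$ if some $\langle a_t,x_t\rangle$ vanishes.

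The minimax linearized regret over a class of markets is the infimum, over strategies of Investor, of the supremum of $\bar R_T$ over the class. Investor knows $T$ and the class. Since Market moves second, we consider deterministic strategies.

Write $g_t:=\nabla f_t(x_t)=-a_t/\langle a_t,x_t\rangle$. Then

$$
q_t:=-x_t\odot g_t\in\Delta,\qquad \bar R_T=\max_{i}\,\bigl(-g_{1:T}(i)\bigr)-T .
$$

To see how $\bar R_T$ differs from the regret, let $d=2$ and $T=2n$. Let Market play $e_1$ for $n$ rounds and then $e_2$ for $n$ rounds. Universal Portfolio with the uniform prior puts weight $k/(n+k+1)$ on the second alternative in round $n+k$. Its linearized regret is therefore at least $(n+1)\sum_{k=1}^n1/k-n$.

### 4.2 The Exact Value

Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in $d$ variables, and define

$$
p_n(y):=\sum_{k=0}^d(-1)^k\,k!\binom nk\,\sigma_{d-k}(y).
$$

Algorithm 2 is the diagonal case of Algorithm 1 with $C_t=I$.

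> **Algorithm 2** (Laguerre Portfolio). **Input:** the horizon $T$ and a number $\lambda\ge\lambda_{d,T}$.
>
> For $t=1,\dots,T$:
> 1. $v\leftarrow\nabla p_{T-t}(\lambda e+g_{1:t-1})$.
> 2. Announce $x_t=v/\langle e,v\rangle$ and receive $a_t$.

Since $p_0(y)=\prod_iy(i)$, the last portfolio satisfies $x_T(i)\propto1/(\lambda+g_{1:T-1}(i))$. This is the form of an iterate of FTRL with the log-barrier (LB-FTRL). In earlier rounds, the lower-order terms of $p_{T-t}$ account for the remaining time.

**Theorem 4.1.** *Algorithm 2 satisfies $\bar R_T\le\lambda-T$ on every market. For every strategy, some market consisting of standard basis vectors gives $\bar R_T\ge\lambda_{d,T}-T$.*

*The minimax value is also $\lambda_{d,T}-T$ in the quantum version. There Investor announces density matrices $\rho_t$, Market announces non-zero $A_t\succeq0$, and $\bar R_T=\lambda_{\max}\bigl(\sum_tA_t/\langle A_t,\rho_t\rangle\bigr)-T$.*

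**Proposition 4.2.** *It holds that $\lambda_{d,T}=\lambda_{T,d}$ and*

$$
d-2+\sqrt{1+(d-1)(T-1)}\;\le\;\lambda_{d,T}-T\;\le\;2\sqrt{dT}+d-1 .
$$

*For $d=2$, the value is $\sqrt T$. For fixed $d$, the ratio $(\lambda_{d,T}-T)/\sqrt T$ tends to the largest zero of the probabilists' Hermite polynomial of degree $d$.*

Both proofs are in Appendix C. In particular, $\lambda=(\sqrt d+\sqrt T)^2$ is a valid input. By (2) with $A=[T]$, the ordinary regret of Algorithm 2 is then at most $2T\log(1+\sqrt{d/T})\le2\sqrt{dT}$.

**Time Complexity.** A product tree with fast polynomial multiplication computes all $\sigma_k(y)$, and hence $p_n(y)$, in $O(d\log^2d)$ arithmetic operations. By the Baur–Strassen theorem [3], the gradient costs only a constant factor more. The quantum version also needs one eigendecomposition per round. We count exact arithmetic operations and do not analyze rounding errors.

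## 5 Data-Dependent Minimax Rates

Throughout this section, $T\ge2$ and $h(x):=-d\log d-\sum_i\log x(i)$ is the log-barrier.

### 5.1 Gradual-Variation Rate

We use the strategy-independent form of the gradual variation in [21]:

$$
V_T:=\sum_{t=2}^T\ \sup_{x\in\operatorname{ri}\Delta}\bigl\|x\odot\nabla f_t(x)-x\odot\nabla f_{t-1}(x)\bigr\|_2^2 .
$$

Each summand is at most $2$, the squared diameter of $\Delta$, and vanishes if $a_t=a_{t-1}$.

LB-FTRL with Last-Multiplicative-Gradient Optimism [21, Algorithm 3], run with a constant learning rate $\eta$, starts from $x_1=e/d$ and $\hat g_1=0$. It chooses $x_t$ and $\hat g_t$ jointly so that

$$
x_t\odot\hat g_t=x_{t-1}\odot g_{t-1},\qquad x_t\in\operatorname*{arg\,min}_{x\in\Delta}\ \langle g_{1:t-1}+\hat g_t,x\rangle+h(x)/\eta .
$$

**Theorem 5.1.** *Let $V\ge6$. With $\eta=\min\{1/32,\sqrt{d\log T/V}\}$, this algorithm satisfies $\bar R_T=O(\sqrt{dV\log T}+d\log T)$ whenever $V_T\le V$.*

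*Conversely, if $T\ge(d+V)^4$, then every strategy has $\bar R_T=\Omega(\sqrt{dV\log T}+d\log T)$ on some market with $V_T\le V$.*

The two parts are proved in Appendices D.1 and E.3. The per-round time is $\tilde O(d)$ by [21, Theorem 5.1].

### 5.2 Small-Loss Rate

Let $L_T^\star:=\min_{u\in\Delta}\sum_tf_t(u)$. The small-loss bound of [21] comes from a self-bounding property, their Lemma 4.7:

$$
\min_{\alpha\in\mathbb R}\|x\odot(\nabla f(x)+\alpha e)\|_2^2\le4f(x).
$$

The left-hand side never exceeds $1$, while the right-hand side is unbounded. The next lemma uses this room. Define $w(y):=2-\log y$ for $y\in(0,1]$.

**Lemma 5.2.** *Let $f(x)=-\log\langle a,x\rangle$ with $a\in\mathbb R^d_+$ and $\|a\|_\infty=1$. Then*

$$
\sum_{i=1}^dw(x(i))\,x(i)^2\bigl(\nabla_if(x)+1\bigr)^2\le5f(x),\quad\forall x\in\operatorname{ri}\Delta .
$$

A regularizer may therefore have less curvature than the log-barrier, by the factor $w(x(i))$ in coordinate $i$. This suggests the *log-log barrier*

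$$
\varphi(x):=\sum_{i=1}^d\log\frac{2-\log x(i)}{2+\log d}.
$$

> **Algorithm 3** (Adaptive FTRL with the Log-Log Barrier). **Input:** the horizon $T$.
>
> Set $\beta_0=1$, $\eta_0=d\kappa$, and $x_1=e/d$. For $t=1,\dots,T$:
> 1. Announce $x_t$ and receive $a_t$.
> 2. $\beta_t\leftarrow\beta_{t-1}+\min\{1,\,20\eta_{t-1}f_t(x_t)\}$ and $\eta_t\leftarrow d\kappa/\beta_t$.
> 3. $x_{t+1}\leftarrow\operatorname*{arg\,min}_{x\in\Delta}\ \langle g_{1:t},x\rangle+4h(x)+\varphi(x)/\eta_t$.

The algorithm does not need to know $L_T^\star$.

**Theorem 5.3.** *On every market, Algorithm 3 satisfies*

$$
\bar R_T\le64\sqrt{d\kappa L_T^\star}+16\,d\log T+1024\,d\kappa+8 .
$$

*Conversely, if $L\ge\log T$ and $T\ge(d+L)^4$, then every strategy has $\bar R_T=\Omega(\sqrt{dL\kappa}+d\log T)$ on some market with $L_T^\star\le\sum_tf_t(e_1)\le L$.*

Since $\kappa\le\log T$, the two bounds match. The proofs are in Appendices D.2, D.3, and E.4.

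**Time Complexity.** The objective in Step 3 is separable and strictly convex. Given the Lagrange multiplier, each coordinate solves a monotone scalar equation. Nested bisection thus takes $\tilde O(d)$ time, where logarithms of the accuracy are suppressed. As in [21], the bound is stated for exact iterates.

## 6 Concluding Remarks

We have solved linearized OPS exactly in the worst case and up to constants on two classes of easy data. The lower bounds also limit every regret analysis that proceeds by bounding (1).

Three questions remain. First, our data-dependent lower bounds require $V$ and $L$ to be at most about $T^{1/4}$, and the transition from there to the worst-case value is undetermined. Second, our algorithms use the horizon, and we do not know the best constant without it. Third, the classical and quantum values coincide in the worst case, and we do not know whether their small-loss rates do.

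## Appendix A. A Summary of the Bounds

| Setting | Earlier regret bound with $\tilde O(d)$ per-round time | Minimax linearized regret (this work) |
|---|---|---|
| Worst case | $O(\sqrt{dT\log d})$ [16] | $\lambda_{d,T}-T$ |
| $V_T\le V$ | $O(\sqrt{dV}\log T+d\log T)$ [21] | $\Theta(\sqrt{dV\log T}+d\log T)$ |
| $L_T^\star\le L$ | $O(\sqrt{dL}\log T+d\log^2T)$ [21] | $\Theta(\sqrt{dL\kappa}+d\log T)$ |

The last two rates hold in the ranges of Theorem 1.1. The algorithms of [21] do not use $T$. Tuning their learning rates gives $O(\sqrt{dV\log T}+d\log T)$ and $O(\sqrt{dL\log T}+d\log T)$, respectively.

## Appendix B. Proof of Theorem 3.1 (Value of the Normalized Linear Game)

### B.1 Admissible Polynomials

Call a polynomial $P$ in the entries of a complex $d\times d$ matrix *admissible* if:

- (a) $P$ is real on $\mathbb H$, and $P-\det$ has degree less than $d$;
- (b) $P(Y+\mathrm iW)\ne0$ whenever $Y\in\mathbb H$ and $W\succ0$;
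- (c) $\partial_{vv^*}^2P=0$ for all $v\in\mathbb C^d$, that is, $P$ is affine in these rank-one directions.

The determinant is admissible. For (b), note that $v^*(Y+\mathrm iW)v$ has positive imaginary part when $v\neq0$.

Let $P$ be admissible and $S\in\mathbb H$. By (a), $z\mapsto P(zI-S)$ is a real monic polynomial of degree $d$. By (b), its zeros are real. Let $\Phi_P(S)$ be the largest one. It is continuous in $S$, and $\Phi_{\det}=\lambda_{\max}$.

**Lemma B.1.** *Let $P$ be admissible and let $C\succeq0$ be non-zero. Then $(1-\partial_C)P$ is admissible. Moreover, if $z_k$ are the distinct zeros of $P(zI-S)$, then*

$$
\frac{\partial_CP(zI-S)}{P(zI-S)}=\sum_k\frac{c_k}{z-z_k},\qquad c_k\ge0,\quad\sum_kc_k=\operatorname{tr}C. \tag{4}
$$

*In particular, $P(zI-S)>0$ and $\nabla P(zI-S)\succ0$ for $z>\Phi_P(S)$.*

*Proof.* Let $M=Y+\mathrm iW$ with $W\succ0$. By (b), all zeros $s_j$ of $s\mapsto P(M+sC)$ have negative imaginary part. Hence

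$$
\frac{\partial_CP(M)}{P(M)}=-\sum_j\frac1{s_j}
$$

either has negative imaginary part or is an empty sum. It is never $1$, so $(1-\partial_C)P$ satisfies (b). Property (a) is immediate, and (c) is preserved because derivatives commute.

Let $\chi(z)$ be the left-hand side of (4). It is a real rational function with poles among the $z_k$, and we have just shown that $\operatorname{Im}\chi\le0$ on the upper half-plane. Near a pole of order $r$, we have $\chi(z)\sim c(z-z_k)^{-r}$ with $c\neq0$ real. Approaching the pole at angle $\theta$ gives $c\sin(r\theta)\ge0$ for all $\theta\in(0,\pi)$. This forces $r=1$ and $c>0$. By (a), $z\chi(z)\to\operatorname{tr}C$ as $z\to\infty$, and (4) follows.

For $z>\Phi_P(S)$, the right-hand side of (4) is positive for every non-zero $C\succeq0$. This gives the last claim. ∎

**Lemma B.2.** *Let $P$ be admissible, $z>\Phi_P(S)$, and $Y=zI-S$. If $B\succeq0$ and $\langle\nabla P(Y),B\rangle\le P(Y)$, then $\Phi_P(S+B)\le z$.*

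*Proof.* Let $p(s):=P(Y+sB)$, so that $p(0)>0$.

We first show that $p>0$ on $[0,\infty)$. It suffices to show that $\Phi_P(S-sB)<z$ for all $s\geq 0$. Otherwise, by continuity, there is a smallest $s_0>0$ with $\Phi_P(S-s_0B)=z$, and then $p(s_0)=0$. But Lemma B.1 gives $p'\ge0$ on $[0,s_0)$, a contradiction.

Next, for $\varepsilon>0$, the polynomial $P(Y+s(B+\varepsilon I))$ has no zero with $\operatorname{Im}s>0$. By Hurwitz's theorem, neither does $p$. So all zeros of $p$ are real and negative, and

$$
p(s)=p(0)\prod_j(1+\theta_js),\qquad\theta_j>0,\qquad\sum_j\theta_j=\frac{\langle\nabla P(Y),B\rangle}{P(Y)}\le1 .
$$

Thus $p(-s)\ne0$, and hence $\Phi_P(S+sB)\neq z$, for all $s\in[0,1)$. By continuity, $\Phi_P(S+sB)<z$ for these $s$. Let $s\to1$. ∎

### B.2 One Round of the Game

**Lemma B.3.** *Let $P$ be admissible, $C\succ0$, $Q=(1-\partial_C)P$, and $S\in\mathbb H$.*

1. *Let $z\ge\Phi_Q(S)$ and $Y=zI-S$. Then $\rho:=\nabla P(Y)/\partial_CP(Y)$ is positive definite and $\langle C,\rho\rangle=1$. Every $B\succeq0$ with $\langle B,\rho\rangle=1$ satisfies $\Phi_P(S+B)\le z$.*
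2. *For every $\rho\succ0$ with $\langle C,\rho\rangle=1$, some rank-one $B\succeq0$ with $\langle B,\rho\rangle=1$ satisfies $\Phi_P(S+B)\ge\Phi_Q(S)$.*

*Proof.* On $(\Phi_P(S),\infty)$, the function $\chi$ in (4) decreases strictly to $0$. Since $\nabla P(zI-S)\succ0$ there,

$$
\chi(z)\ge\lambda_{\min}(C)\,\frac{\mathrm d}{\mathrm dz}\log P(zI-S)\ge\frac{\lambda_{\min}(C)}{z-\Phi_P(S)} .
$$

So $\chi$ takes the value $1$ exactly once on this interval. Because $Q(zI-S)=P(zI-S)(1-\chi(z))$, it does so at $\Phi_Q(S)$. Hence every $z\ge\Phi_Q(S)$ satisfies $z>\Phi_P(S)$ and $\chi(z)\le1$.

For the first claim, Lemma B.1 gives $\rho\succ0$. We have $\langle\nabla P(Y),B\rangle=\partial_CP(Y)\le P(Y)$, so Lemma B.2 applies.

For the second claim, take $z=\Phi_Q(S)$, $Y=zI-S$, and $\rho^\star:=\nabla P(Y)/P(Y)$. Then $\langle C,\rho-\rho^\star\rangle=1-\chi(z)=0$, so $\rho-\rho^\star$ is not positive definite. Choose $v\ne0$ with $v^*\rho v\le v^*\rho^\star v$, and set $B=vv^*/(v^*\rho v)$. By (c),

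$$
P(Y-B)=P(Y)\bigl(1-\langle\rho^\star,B\rangle\bigr)\le0 .
$$

A monic real polynomial that is non-positive at $z$ has a zero in $[z,\infty)$. Hence $\Phi_P(S+B)\ge z$. ∎

### B.3 Proof of Theorem 3.1

Every $P_t$ is admissible by Lemma B.1. The quantity $\Phi_{P_t}(B_{1:t})$ equals $\lambda^\star$ at $t=0$ and $\lambda_{\max}(B_{1:T})$ at $t=T$. By Lemma B.3 and induction, Algorithm 1 keeps it at most $\lambda$, and Reality can keep it at least $\lambda^\star$.

Suppose that every $C_t$ is diagonal. Then $P_t(UYU^*)=P_t(Y)$ for all diagonal unitary $U$. For diagonal $Y$, the gradient $\nabla P_t(Y)$ therefore commutes with all such $U$ and is diagonal. So Algorithm 1 answers diagonal moves with diagonal moves. If $\rho$ and $S$ are diagonal in the second part of Lemma B.3, then so is $\rho-\rho^\star$, and $v$ can be chosen as a standard basis vector. ∎

## Appendix C. Proofs in Section 4 (Exact Value)

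### C.1 Proof of Theorem 4.1

Take $C_t=I$. If $Y$ has eigenvalue vector $y$, then $\det(Y+zI)=\sum_kz^k\sigma_{d-k}(y)$. Applying $(1-\mathrm d/\mathrm dz)^{T-t}$ at $z=0$ gives $P_t(Y)=p_{T-t}(y)$. In particular, $P_0(zI)$ is the polynomial (3), and $\lambda^\star=\lambda_{d,T}$.

If $\rho_t$ is singular, Market makes $\bar R_T$ infinite by playing a rank-one projection into its kernel. If $\rho_t\succ0$, then $B_t=A_t/\langle A_t,\rho_t\rangle$ ranges over exactly the legal moves of Reality. So the quantum version is the game of Section 3, with the payment reduced by $T$.

OPS is the diagonal case, with $\rho_t=\operatorname{diag}(x_t)$ and $B_t=\operatorname{diag}(-g_t)$. Rank-one diagonal moves correspond to standard basis vectors. The theorem follows from Theorem 3.1. ∎

### C.2 Proof of Proposition 4.2

The zeros of (3) sum to $dT$, so the largest is positive. After division by $z^d$, the expression (3) is symmetric in $d$ and $T$. Hence $\lambda_{d,T}=\lambda_{T,d}$.

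The claimed bounds on $\lambda_{d,T}$ are also symmetric, and they hold for $T=1$ because $\lambda_{d,1}=d$. So assume $T\ge d\ge2$. By the three-term recurrence for Laguerre polynomials [19, (5.1.10)], the polynomial (3) is the characteristic polynomial of the symmetric tridiagonal $d\times d$ matrix $J$ with

$$
J_{kk}=T-d+2k-1,\qquad J_{k,k+1}=\sqrt{k(T-d+k)} .
$$

Every row sum of $J$ is at most $T+d-1+2\sqrt{dT}$, which gives the upper bound. The last $2\times2$ principal block has largest eigenvalue $T+d-2+\sqrt{1+(d-1)(T-1)}$. This gives the lower bound, with equality for $d=2$.

For fixed $d$, the matrix $(J-TI)/\sqrt T$ converges to the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt k$. Its characteristic polynomial is the Hermite polynomial, by the recurrence $He_{k+1}(z)=zHe_k(z)-kHe_{k-1}(z)$. ∎

## Appendix D. Proofs in Section 5 (Upper Bounds)

Let $\omega(r):=r-\log(1+r)$. We use the elementary bounds

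$$
\omega(r)\ge r^2/4\quad(-1<r\le1),\qquad\omega(r)\ge r/4\quad(r\ge1). \tag{5}
$$

Let $\Delta':=\{u\in\Delta:\min_iu(i)\ge1/(dT)\}$. On this set, $h\le d\log T$ and $\varphi\le d\kappa$.

**Lemma D.1.** *If $E\ge0$ and $\sum_t\langle g_t,x_t-u\rangle\le E$ for all $u\in\Delta'$, then $\bar R_T\le2E+2$.*

*Proof.* Let $i$ attain the maximum in (1), and take $u=(1-1/T)e_i+e/(dT)$. Since $g_t\le0$ and $\langle g_t,x_t\rangle=-1$,

$$
E\ge(1-1/T)(T+\bar R_T)-T=(1-1/T)\bar R_T-1 .
$$

The claim follows from $T\ge2$. ∎

### D.1 Upper Bound in Theorem 5.1

This is the argument of [21] for a constant learning rate. We use three of their results. Put $r_t:=\|(x_{t+1}-x_t)\oslash x_t\|_2$, where $x_{T+1}$ is computed with $\hat g_{T+1}=0$.

- By their Theorem 5.1, the iterates exist when $\eta\le1$.
- By their Theorem 3.2, for every $u\in\operatorname{ri}\Delta$,
$$
\sum_t\langle g_t,x_t-u\rangle\le\frac{h(u)}\eta+\sum_t\Bigl(\langle g_t-\hat g_t,x_t-x_{t+1}\rangle-\frac{\omega(r_t)}\eta\Bigr). \tag{6}
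$$
- By their Lemma 4.6, $\|x\odot\nabla f_t(x)-y\odot\nabla f_t(y)\|_2\le4\|(x-y)\oslash y\|_2$ for all $x,y\in\operatorname{ri}\Delta$.

Set $q_0=0$, $\varepsilon_t:=\|q_t-q_{t-1}\|_2\le\sqrt2$, $\bar r_t:=\min\{r_t,1\}$, and $\bar r_0=0$. By the Cauchy–Schwarz inequality, (5), and $\varepsilon_t\le1/(4\eta)$, the $t$-th summand on the right of (6) is at most

$$
\varepsilon_tr_t-\omega(r_t)/\eta\le\varepsilon_t\bar r_t-\bar r_t^2/(4\eta).
$$

Let $v_1=1$, and for $t\geq 2$ let $v_t^2$ be the summand of $V_T$ with index $t$. The third result and the triangle inequality give $\varepsilon_t\le v_t+4\bar r_{t-1}$; this is trivial when $r_{t-1}>1$. Since $\sum_t\bar r_{t-1}\bar r_t\le\sum_t\bar r_t^2$ and $\eta\le1/32$, the sum on the right of (6) is at most

$$
\sum_t\Bigl(v_t\bar r_t-\frac{\bar r_t^2}{8\eta}\Bigr)\le2\eta(1+V_T).
$$

Lemma D.1 yields $\bar R_T\le2d\log T/\eta+4\eta(1+V)+2$. Substituting $\eta$ completes the proof. ∎

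### D.2 Proof of Lemma 5.2

Write $f=f(x)$, $c=\langle a,x\rangle$, $q=a\odot x/c\in\Delta$, and $\delta=q-x$. The sum to be bounded is $\sum_iw(x(i))\delta(i)^2$. We use three facts:

$$
x(i)\ge c\,q(i),\qquad0\le1-c\le\min\{1,f\},\qquad y\,w(y)\le2\ \text{ on }(0,1].
$$

If $\delta(i)>0$, then $\delta(i)\le(1-c)q(i)$ and $w(x(i))\le w(q(i))+f$. Hence

$$
w(x(i))\delta(i)^2\le(2+f)(1-c)^2q(i)\le3f\,q(i).
$$

These coordinates contribute at most $3f$.

If $\delta(i)\le0$, then $|\delta(i)|\le x(i)$, so $w(x(i))\delta(i)^2\le2|\delta(i)|$. The negative entries of $\delta$ have the same total size as the positive ones, which is at most $1-c\le f$. These coordinates contribute at most $2f$. ∎

### D.3 Upper Bound in Theorem 5.3

Let $\phi(y):=\log w(y)$. On $(0,1]$,

$$
\phi''(y)=\frac{w(y)-1}{y^2w(y)^2}\ge\frac1{2y^2w(y)} .
$$

Thus $\varphi$ is convex. By symmetry, both $\varphi$ and $h$ attain their minimum $0$ over $\Delta$ at $e/d$.

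Let $F_t(x):=\langle g_{1:t},x\rangle+4h(x)+\varphi(x)/\eta_t$. Its minimizer $x_{t+1}$ lies in $\operatorname{ri}\Delta$. Let $D_t$ be the Bregman divergence of $4h+\varphi/\eta_{t-1}$ at $x_{t+1}$ with base point $x_t$. Since $\eta_t\le\eta_{t-1}$ and $\varphi\ge0$,

$$
F_t(x_{t+1})\ge F_{t-1}(x_{t+1})+\langle g_t,x_{t+1}\rangle=F_{t-1}(x_t)+D_t+\langle g_t,x_{t+1}\rangle .
$$

Sum over $t$, and use $F_0(x_1)=0$ and $F_T(u)\ge F_T(x_{T+1})$. For $u\in\Delta'$, we obtain

$$
\sum_t\langle g_t,x_t-u\rangle\le4d\log T+\beta_T+\sum_t\zeta_t,\qquad\zeta_t:=\langle g_t,x_t-x_{t+1}\rangle-D_t. \tag{7}
$$

Fix $t$. Write $x=x_t$, $\delta=q_t-x$, and $r=x_{t+1}\oslash x-e$. Because $\langle x,r\rangle=0$,

$$
\zeta_t=\sum_i\Bigl(\delta(i)r(i)-4\omega(r(i))-\frac{b_i}{\eta_{t-1}}\Bigr),
$$

where $b_i\ge0$ is the Bregman divergence of $\phi$ at $x_{t+1}(i)$ with base point $x(i)$. Consider two cases.

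1. If $r(i)\ge1$, the summand is non-positive, by (5) and $\delta(i)\le1$.
2. If $r(i)<1$, every $y$ between $x(i)$ and $x_{t+1}(i)$ satisfies $y^2w(y)\le4x(i)^2w(x(i))$. This holds because $y^2w(y)$ is increasing, $w$ is decreasing, and $y\le 2x(i)$. Hence $b_i\ge r(i)^2/(16w(x(i)))$, and the summand is at most $4\eta_{t-1}w(x(i))\delta(i)^2$. By (5), it is also at most $\delta(i)^2/4$.

Lemma 5.2 and $\|\delta\|_2^2\le2$ now give

$$
\zeta_t\le\min\{1,20\eta_{t-1}f_t(x_t)\}=\beta_t-\beta_{t-1}.
$$

By (7) and Lemma D.1, $\bar R_T\le8d\log T+4\beta_T$.

Since $\beta_t\le2\beta_{t-1}$, we have

$$
\beta_t^2-\beta_{t-1}^2\le3\beta_{t-1}\cdot20\eta_{t-1}f_t(x_t)=60\,d\kappa f_t(x_t).
$$

By convexity, $\sum_tf_t(x_t)\le L_T^\star+\bar R_T$. We may assume $\bar R_T\ge0$. Then

$$
\begin{aligned}
\bar R_T&\le8d\log T+4+32\sqrt{d\kappa(L_T^\star+\bar R_T)}\\
&\le8d\log T+4+32\sqrt{d\kappa L_T^\star}+512\,d\kappa+\bar R_T/2 .
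\end{aligned}
$$

Rearranging completes the proof. ∎

## Appendix E. Proofs in Section 5 (Lower Bounds)

Fix one of the two classes, $\{V_T\le V\}$ or $\{\sum_tf_t(e_1)\le L\}$, with parameters in the stated range. In both ranges, $T\ge d^4$ and $\log T\ge4$.

Suppose that a strategy guarantees $\bar R_T\le R<\infty$ on the class. The constant market $e$ shows that $R\ge0$. Define the *slack*

$$
s_t:=(R+t)e+g_{1:t},
$$

so that $\bar R_T=R-\min_is_T(i)$. A round with $a_t=e$ leaves the slack unchanged. Consequently,

$$
s_t\ge0\quad\text{whenever the padded market }(a_1,\dots,a_t,e,\dots,e)\text{ lies in the class.} \tag{8}
$$

### E.1 The Term $d\log T$

Let $x_t$ be the portfolios played on the constant market $e_1$, which lies in both classes. Fix $t$ and $i\ge2$. Consider the market that plays $e_1$ for $t-1$ rounds, then the vector with $i$-th entry $1$ and all other entries $1/T$, and then $e$. It has $V_T\le4$ and $\sum_\tau f_\tau(e_1)=\log T$, so it also lies in both classes. By (8),

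$$
\frac1{x_t(i)+1/T}\le R+t .
$$

On the constant market, it follows that

$$
R\ge\sum_t\Bigl(\frac1{x_t(1)}-1\Bigr)\ge\sum_t\sum_{i\ge2}x_t(i)\ge(d-1)\Bigl(\log\frac T{R+1}-1\Bigr).
$$

If $R+1\le\sqrt T$, the right-hand side is at least $(d/8)\log T$. Otherwise, $R>dT^{1/4}-1\ge(d/4)\log T$. In both cases,

$$
R\ge(d/8)\log T. \tag{9}
$$

### E.2 A Strategy for Market

Let $\psi$ be twice continuously differentiable on $[0,\infty)$, with $\psi(0)=0$ and $0<\psi'\le1/d$. Assume that $\psi''$ is negative and non-decreasing. For $s\ge0$, define

$$
\Lambda(s):=s(1)+\sum_{i\ge2}\psi(s(i)).
$$

Then $\Lambda\ge0$ and $\Lambda(s_0)\le2R$.

Suppose that $s_{t-1}\ge0$. Put $\nu:=\nabla\Lambda(s_{t-1})$ and $Z:=\langle\nu,e\rangle\ge1$. Since $x_t$ and $\nu/Z$ both lie in $\Delta$, Market can choose $i$ with $x_t(i)\le\nu(i)/Z$.

- If $i=1$, Market plays $a_t=e_1$. We call this a *quiet round*.
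- If $i\ge2$, Market plays $a_t=(\nu(i)e+e_i)/(1+\nu(i))$. We call this a *shock*.

**Lemma E.1.** *Suppose that $s_{t-1}\ge0$ and $s_t\ge0$. A quiet round does not increase $\Lambda$, and it increases every slack coordinate $j\ge2$ by $1$. A shock at $i$ decreases $\Lambda$ by at least $|\psi''|/(32\psi'^2)$, evaluated at $s_{t-1}(i)$.*

*Proof.* In a quiet round, $s_t-s_{t-1}=e-e_1/x_t(1)$. Its inner product with $\nu$ is $Z-1/x_t(1)\le0$, and $\Lambda$ is concave.

In a shock,

$$
s_t-s_{t-1}=\frac{x_t(i)e-e_i}{\nu(i)+x_t(i)} .
$$

Its inner product with $\nu$ is again non-positive. Since $x_t(i)\le\nu(i)\le1/2$, coordinate $i$ decreases by some $\gamma\ge1/(4\nu(i))$. Write $y=s_{t-1}(i)$. Because $\psi''$ is non-decreasing,

$$
\psi(y-\gamma)\le\psi(y)-\gamma\psi'(y)-\tfrac12\gamma^2|\psi''(y)| .
$$

Bound the other coordinates by concavity, and use $\nu(i)=\psi'(y)$. ∎

Suppose that Market follows this strategy while every padded prefix lies in the class. By (8) and Lemma E.1, two conclusions hold.

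- **(A)** The decreases of $\Lambda$ caused by shocks sum to at most $2R$.
- **(B)** If $n$ consecutive quiet rounds occur, then $(d-1)\psi(n)\le2R$.

### E.3 Lower Bound in Theorem 5.1

Set

$$
k=\lfloor V/6\rfloor,\qquad n=\lfloor T/k\rfloor,\qquad m=\sqrt{\frac k{d\log T}},\qquad\psi(s)=m\log\Bigl(1+\frac s{dm}\Bigr).
$$

This $\psi$ meets the requirements of Appendix E.2, and $|\psi''|/\psi'^2=1/m$.

Market stops after $k$ shocks or $n$ consecutive quiet rounds, whichever comes first. This takes at most $kn\le T$ rounds. In every padded prefix, the price relatives change at most $2k+1$ times, so $V_T\le4k+2\le V$.

If $k$ shocks occur, then (A) gives $R\ge k/(64m)=\sqrt{dk\log T}/64$.

Otherwise, (B) applies. Since $T\ge(d+V)^4\ge4dk^3$,

$$
\frac n{dm}\ge\frac T{2k\sqrt{dk}}\ge\sqrt T .
$$

Hence $R\ge(dm/8)\log T=\sqrt{dk\log T}/8$.

The claim follows from $k\ge V/12$ and (9). ∎

### E.4 Lower Bound in Theorem 5.3

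If $L\le8\log T$, then $\sqrt{dL\kappa}\le2d\log T$, and (9) suffices. So assume $L>8\log T$. We may also assume $R\le T$, because $dL\kappa\le dL^2\le T$. Since $T\ge(3d)^2$, we have $1\le\kappa\le\log T$. Set

$$
n=\lfloor T/L\rfloor,\qquad m=\sqrt{\frac L{d\kappa}},\qquad\ell(s)=\log\Bigl(3d+\frac sm\Bigr),\qquad\psi(s)=m\log\frac{\ell(s)}{\ell(0)} .
$$

Then $d^{-1/2}\le m\le\sqrt L$. Direct calculation gives

$$
\psi'=\frac{\exp(-\ell)}{\ell},\qquad\psi''=-\frac{\exp(-2\ell)}m\Bigl(\frac1\ell+\frac1{\ell^2}\Bigr),\qquad\frac{|\psi''|}{\psi'^2}=\frac{\ell+1}m .
$$

So $\psi$ meets the requirements of Appendix E.2.

A quiet round has $f_t(e_1)=0$. For a shock at $i$, write $\ell=\ell(s_{t-1}(i))$. Then

$$
1<f_t(e_1)=\log\bigl(1+\ell\exp(\ell)\bigr)\le2\ell .
$$

By Lemma E.1, the shock decreases $\Lambda$ by at least $f_t(e_1)/(64m)$. Moreover, $s_{t-1}(i)\le R+T\le2T$, so

$$
f_t(e_1)\le2\log\bigl(3d+2T\sqrt d\bigr)\le4\log T<L/2 .
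$$

Market stops when the cumulative loss of $e_1$ reaches $L/2$ or after $n$ consecutive quiet rounds, whichever comes first. At most $\lceil L/2\rceil$ shocks are needed to reach $L/2$, so this takes at most $\lceil L/2\rceil n\le T$ rounds. The cumulative loss of $e_1$ never exceeds $L$, so every padded prefix lies in the class.

If the loss reaches $L/2$, then (A) gives $R\ge L/(256m)=\sqrt{dL\kappa}/256$.

Otherwise, (B) applies. Since $T^{3/4}\ge(d+L)^3\ge3dL^2\ge6dL^{3/2}$,

$$
\frac nm\ge\frac T{2L^{3/2}}\ge3d\,T^{1/4}.
$$

By the concavity of the logarithm,

$$
\psi(n)\ge m\log\Bigl(1+\frac{\log T}{4\log(3d)}\Bigr)\ge\frac{m\kappa}4 .
$$

Hence $R\ge dm\kappa/16=\sqrt{dL\kappa}/16$. Combining either case with (9) completes the proof. ∎
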